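# The Price of Non-Clairvoyance in Contextual Auctions with a Patient Buyer

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-clairvoyant dynamic mechanism sells each item without information about the items that follow. When values are independent across stages, such mechanisms earn a constant fraction of the optimal clairvoyant revenue. Deng, Lahaie and Mirrokni extended this guarantee, up to sublinear regret, to contextual auctions with an impatient buyer. We show that it fails for a buyer who does not discount, even if the benchmark, like the seller, knows only a prior over her $d$-dimensional preference vector.

Let $c_f$ bound the normalized value densities. For a single buyer and mechanisms that are dynamically incentive-compatible and ex-post individually rational, we determine the best approximation factor up to absolute constants. It is $\Theta(\log\log c_f)$ for $d=1$ and $\Theta((\log c_f)^{(d-1)/(d+1)})$ for every $d\ge2$. If the buyer's best response may deviate from the truth by $1/c_f$, the factor remains unbounded for $d\ge 2$, and it is $\Omega((\log c_f)^{1/6})$ when $d\ge(\log c_f)^{1/4}$.

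## 1 Introduction

A seller who meets the same buyer repeatedly can earn more by linking the auctions, but the best way to link them depends on items that have not yet arrived. Mirrokni et al. [2020] show that this dependence is mild when values are independent across stages. With one buyer, a *non-clairvoyant* mechanism earns $1/3$ of the revenue of the optimal *clairvoyant* mechanism, and none can guarantee more than $1/2$.

In a contextual auction, the buyer's values are tied together by a private preference vector $\sigma\in\mathbb R^d$. Deng et al. [2019] carry the factor $1/3$ over to this setting with regret $\tilde O(T^{5/6})$, provided that the buyer discounts the future and the seller does not. They justify this assumption by the impossibility result of Amin et al. [2013]. That result, however, concerns a benchmark that is told the buyer's private information, and it says nothing about the cost of not knowing future items. One could therefore hope to keep a constant factor for a patient buyer by competing with a clairvoyant seller who must also elicit $\sigma$.

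In this work we show that this is impossible, and we find the factor that replaces the constant. Let $c_f$ be the bound on normalized value densities, and let $L=1+\ln(4c_f)$. Posting the monopoly price at every stage is an $L$-approximation. Among dynamically incentive-compatible (DIC) and ex-post individually rational (IR) mechanisms, the best non-clairvoyant factor is

$$\Theta(\log L)\ \text{ for } d=1,\qquad \Theta\big(L^{(d-1)/(d+1)}\big)\ \text{ for } d\ge2,$$

with constants independent of $d$ and of the horizon. Thus one persistent private number already rules out a constant factor. Once $d\ge\ln L$, static pricing has the best possible worst-case order. For $d\geq2$ the lower bound holds with unit-scale items and i.i.d. contexts, where it yields linear regret.

Deng et al. [2019] require only that the buyer's best response be close to the truth. This relaxation matters, because a buyer who knows the future can encode a forecast in a small misreport. We give separate constructions for this notion, with misreports of relative size at most $1/c_f$. They show that for $d\ge2$ the factor is $\Omega(\log L+\min\{d^{2/3},L^{1/6}\})$, even if the seller asks for a forecast explicitly. We do not determine the exact order under this relaxed notion. All our results concern an undiscounted buyer, so they do not contradict the guarantee of Deng et al. for a fixed discount factor below one.

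### Related Work

For independent values, optimal ex-post IR dynamic mechanisms are studied by Papadimitriou et al. [2016], Ashlagi et al. [2016] and Mirrokni et al. [2016]. Our mechanism keeps the three-part bank account structure of Mirrokni et al. [2020] and replaces its fee-collecting part. Lemma 4.3 is their revenue bound, applied conditionally on $\sigma$. Deng et al. [2020] obtain low regret against the full dynamic optimum, again with a discounting buyer.

That an online mechanism must be truthful on every prefix of its input underlies the welfare lower bounds of Babaioff et al. [2010] and Devanur et al. [2018] for several bidders. We use the same principle to bound the revenue of randomized mechanisms with one buyer.

Our static ingredients build on the gaps between simple and optimal mechanisms for correlated goods [Briest et al., 2015, Hart and Nisan, 2019]. Placing types at increasing scales is their idea. Hart and Nisan obtain a gap of order $m^{1/7}$ from $m$ menu entries; see also [Cai and Oikonomou, 2021]. The bucketing of payments in Lemma A.3 follows Psomas et al. [2022]. The two-pyramid estimate in Lemma A.2 is adapted from Naszódi et al. [2020].

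## 2 Preliminaries

A seller (he) sells $T$ items, one per stage, to a single buyer (she). Her private preference vector $\sigma$ is drawn once from a known prior $G$ on a compact convex subset $\Theta$ of the unit ball of $\mathbb R^d$. Item $t$ has a scale $a_t>0$, a context $\zeta_t$ with $\|\zeta_t\|_2\le1$, and a noise distribution $M_t$. Its value is

$$v_t=a_t(\langle\sigma,\zeta_t\rangle+\varepsilon_t),$$

where the $\varepsilon_t\sim M_t$ are independent of each other and of $\sigma$. We write $\omega=(a_t,\zeta_t,M_t)_{t\le T}$ for the item sequence.

**Assumption 1.** *Each $M_t$ has a continuous density bounded by $c_f$, and $v_t\in[0,a_t]$ for all $\sigma\in\Theta$ and all $\varepsilon_t$ in the support of $M_t$.*

Write $v_t=w_t(\sigma)+z_t$, where $w_t(\sigma)\ge0$ is the lowest value that type $\sigma$ can have. Then $w_t$ is affine, and $z_t$ is independent of $\sigma$. Let $[0,\bar z_t]$ be the convex hull of the support of $z_t$, and let $\mu_t=\mathbb E z_t>0$. The *possible values* of type $\sigma$ are $w_t(\sigma)+[0,\bar z_t]$.

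Let $\mathsf{Mye}(X)=\sup_r r\Pr[X\ge r]$. Put $m_t=\mathsf{Mye}(v_t)$, with $\sigma\sim G$, and $S=\sum_t m_t$. The price $a_t/(2c_f)$ sells with probability at least $1/2$, so $m_t\ge a_t/(4c_f)$. Hence

$$\mathbb E v_t\le\int_0^{a_t}\min\{1,m_t/r\}\,dr\le Lm_t .\tag{1}$$

**Non-Clairvoyant Mechanisms.** The buyer opens with a report $\hat\sigma\in\Theta$ and bids $b_t$ at stage $t$. The set of admissible bids may depend on $\hat\sigma$ and the current item, and it must contain the possible values of $\hat\sigma$. The allocation $x_t\in[0,1]$ and payment $p_t\in\mathbb R$ are measurable functions of the reports so far. A clairvoyant mechanism may also use all of $\omega$. A non-clairvoyant mechanism knows $T$, $\Theta$ and $G$, but at stage $t$ it has seen only the first $t$ items. Mechanisms that ignore $\hat\sigma$ and admit every bid in $[0,a_t]$, as in [Deng et al., 2019], are a special case.

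**Patient Buyer.** The buyer knows $\sigma$ and $\omega$ from the start and learns $v_t$ at stage $t$. She maximizes $\mathbb E\sum_t(v_tx_t-p_t)$.

**Incentive Constraints.** A mechanism is *DIC* if, for every $\omega$ and every $\sigma\in\Theta$, truthful reporting is optimal at the opening, and also at every stage after any truthful history and for any possible current value.

It is *$\eta$-DIC* if, for every $\omega$ and $\sigma$, some optimal strategy always satisfies $\|\hat\sigma-\sigma\|_2\le\eta$ and $|b_t-v_t|\le\eta a_t$. The seller may designate which such strategy is played, and the strategy may depend on all of $\omega$. We also let an $\eta$-DIC mechanism accept arbitrary extra messages, such as forecasts.

**Participation Constraints.** Every mechanism in this paper is *ex-post IR*: for every $\omega$ and all admissible reports and messages,

$$\sum_t p_t\le\sum_t b_tx_t. \tag{IR}$$

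Fix $\omega$. Let $U(\sigma)$ be the expected utility of type $\sigma$ under her designated strategy, and let $\bar x_t(\sigma)$ be her expected allocation. She can always report truthfully, and she can simulate any type $\sigma'$ using her own noise. Therefore

$$U(\sigma)\ge0,\qquad U(\sigma)\ge U(\sigma')+\sum_t\bar x_t(\sigma')\big(w_t(\sigma)-w_t(\sigma')\big).\tag{2}$$

The revenue is welfare minus utility:

$$\mathsf{Rev}(\omega)=\mathbb E\Big[\sum_t\bar x_t(\sigma)w_t(\sigma)-U(\sigma)\Big]+\mathbb E\sum_tx_tz_t.\tag{3}$$

**Price of Non-Clairvoyance.** Let $\mathsf{OPT}(\omega)$ be the supremum of the revenue over clairvoyant DIC mechanisms. This benchmark knows $\omega$ and $G$, but not $\sigma$. A mechanism is a $\rho$-approximation if $\mathsf{Rev}(\omega)\ge\mathsf{OPT}(\omega)/\rho$ for every $\omega$ satisfying Assumption 1.

Let $\rho(d,c_f)$ be the infimum of those $\rho$ for which every $(T,\Theta,G)$ admits a non-clairvoyant DIC $\rho$-approximation. Define $\rho_\eta(d,c_f)$ in the same way for $\eta$-DIC mechanisms, against the same benchmark. Finally, put

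$$\Phi=\ln L\ \text{ if } d=1,\qquad \Phi=L^{(d-1)/(d+1)}\ \text{ if } d\ge2.$$

Throughout, $c_f$ exceeds a sufficiently large absolute constant, and $O,\Omega,\Theta$ hide only absolute constants.

## 3 Lower Bounds for Non-clairvoyant Mechanisms

**Theorem 3.1.** *For every $d\ge1$, $\rho(d,c_f)=\Omega(\Phi)$.*

*Moreover, there is an absolute constant $C$ with the following property. For $d\ge2$ there is an instance with $a_t=1$, a fixed noise law and i.i.d. contexts on which every non-clairvoyant DIC mechanism has regret $(C/\Phi)\mathsf{OPT}(\omega)-\mathsf{Rev}(\omega)$ at least linear in $T$, with probability tending to one over the contexts.*

**Theorem 3.2.** *For $d\ge2$ and $\eta\le1/c_f$,*

$$\rho_\eta(d,c_f)=\Omega\big(\ln L+\min\{d^{2/3},L^{1/6}\}\big).$$

This section derives both theorems from lemmas whose proofs are in Appendix B.

### 3.1 The Instances

Two of our instances use the following family of menus. Let $0<\beta\le1/n$ and $0<g\le1/2$. Let $\Xi\subset[0,1]^n$ have pairwise squared distances at least $2g/\beta$. For $\xi\in\Xi$ and an integer $0\le\ell\le1/(2g)$, put

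$$\theta=(\beta\xi,\,1),\qquad q=\big(\xi,\ \tfrac12+\ell g-\tfrac\beta2\|\xi\|_2^2\big)\in[0,1]^{n+1}.$$

A *ladder* is a list $(\theta_j,q_j)_{j\le N}$ of distinct such pairs in order of nondecreasing $\ell$.

**Lemma 3.1.** *Let $0<\lambda_1<\dots<\lambda_N$. Offer each $q_j$ at price $g\lambda_j$, and the empty allocation at price zero. An additive buyer with values $\lambda_j\theta_j$, who breaks ties toward higher prices, pays at least $g\lambda_j$.*

Below, $\tau$ denotes a fresh draw from the symmetric triangular density on $[0,1]$, whose maximum is $2$. Unused coordinates of $\sigma$ are zero, and any unassigned probability goes to $\sigma=0$.

**Instance 1 (many scales).** Let $N=\lfloor\log_8c_f\rfloor$, $D=\min\{d,N\}$, $n=D-1$, $\beta=1/n$ and $g=N^{-2/(D+1)}/35$.

Choose $\Xi$ maximal. Balls of radius $\sqrt{2ng}$ around its points cover the cube, and each has volume at most $(4\pi eg)^{n/2}\le(35g)^{n/2}$. There are thus at least $(35g)^{-(D+1)/2}=N$ pairs $(\xi,\ell)$, so a ladder of length $N$ exists.

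Put $u=2^{-N}/D$ and $\Theta=[0,1/D]^D$. Type $u2^j\theta_j$ has probability $2^{-j}$. Every item has scale $1$, noise $2\tau/c_f$, and context in $\{0,e_1,\dots,e_D\}$. A sequence is *balanced* if each $e_i$ occurs $T_i\in[T/(2D),T/D]$ times. Note that $Ng=\Omega(\Phi)$ for $d\ge2$, and that $1/c_f\le u/D$.

**Instance 2 (late collateral).** Let $n$ be the largest integer with $H:=n^n+1\le c_f/2$, so that $\ln n=\Theta(\ln L)$. There are two items, both of scale $H$.

The first has context $0$ and value $Y+\tau$. Here $Y=n^i$ with probability $n^{-i}$ for $i=1,\dots,n$, and $Y=0$ otherwise. The second has value $H\langle\sigma,\zeta_2\rangle+\tau$. Sequence $\omega_0$ has $\zeta_2=0$, and $\omega_j$ has $\zeta_2=e_j$ for $j=1,2$.

Let $s\in\{0\}\cup[1,n]$ satisfy $\Pr[s\ge r]=1/(2r)$ for $1\le r\le n$.

- In the one-dimensional version, $\Theta=[0,n/H]$ and $\sigma=s/H$.
- In the two-dimensional version, $\Theta=[0,n/H]^2$, and $\sigma$ is $se_1/H$ or $se_2/H$ with equal probability.

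**Instance 3 (competing futures).** Let $r$ be the largest integer with $r^3+1\le d$ and $2^{2r^{12}+2}\le c_f$. Put

$$K=r^3,\quad N=r^9,\quad \beta=1/K,\quad g=1/(2r^7),\quad H=2^{2KN+1}.$$

The set $\Xi=\{1/r^2,2/r^2,\dots,1\}$ gives a ladder of length $N$, with $\theta_j=(\beta\xi_j,1)$.

Index the coordinates by $0,\dots,K$. For $1\le i\le K$, *group* $i$ consists of the types

$$(\lambda_{ij}/H)(e_0+\beta\xi_je_i),\qquad\lambda_{ij}=2^{(2i-1)N+j},\quad 1\le j\le N,$$

with probabilities $1/\lambda_{ij}$. The set $\Theta$ is the convex hull of all types. Sequence $\omega_i$ has two items of scale $H$, with contexts $e_0$ and $e_i$ in that order, and with $z_t=\tau$.

**Proposition 3.1.** *The benchmark satisfies the following bounds.*

1. *In Instance 1, $\mathsf{OPT}\ge(Ng/2-1)uT/D$ on balanced sequences.*
2. *In Instance 2, $\mathsf{OPT}(\omega_j)\ge(1+\ln n)/4$ for $j\ge1$.*
3. *In Instance 3, $\mathsf{OPT}(\omega_i)\ge r^2/2-1$ for every $i$.*

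### 3.2 Analysis

#### 3.2.1 Truthfulness on Every Prefix

A non-clairvoyant seller cannot rule out that all remaining contexts are zero. His allocation must therefore be implementable on every prefix. This forces the buyer's utility to be a sum of one-dimensional functions, and he gains nothing from bundling.

**Lemma 3.2.** *With the type space and items of Instance 1, and with any prior, every non-clairvoyant DIC mechanism satisfies*

$$\mathsf{Rev}\le\sum_iT_i\,\mathsf{Mye}(\sigma_i)+T/c_f.$$

*For the prior of Instance 1, this is at most $5uT/D$ on balanced sequences.*

For large $c_f$ we have $Ng\ge4$. On balanced sequences, Proposition 3.1 and Lemma 3.2 then give $\mathsf{Rev}\le\frac{20}{Ng}\mathsf{OPT}$ and $\frac{24}{Ng}\mathsf{OPT}-\mathsf{Rev}\ge uT/D$. Contexts drawn i.i.d. uniformly from $\{0,e_1,\dots,e_D\}$ are balanced with probability tending to one. This proves Theorem 3.1 for $d\ge2$.

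#### 3.2.2 Imitating Another Future

Under $\eta$-DIC, the first allocation can depend on the future through the buyer's report. What limits the seller is that the buyer can act as if a different future were coming, and (IR) caps her penalty when it does not come.

**Lemma 3.3.** *Consider a non-clairvoyant $\eta$-DIC mechanism with $\eta\le1/c_f$. Let $\omega,\omega'$ be two-item sequences with the same first item and all scales at most $c_f/2$. Suppose $w_2(\sigma)\ge w_2(\sigma')$ in $\omega$.*

*In $\omega$, type $\sigma$ can open as $\sigma'$ does in $\omega'$ and then, after seeing $v_1$, choose any possible first value $v_1'$ of $\sigma'$. She thereby secures realized utility at least $x_1'(v_1-v_1')-1$, where $x_1'$ is the first allocation of $\sigma'$ in $\omega'$ at value $v_1'$.*

In Instance 2, a clairvoyant seller uses the second item as collateral for a fee on the first. A non-clairvoyant seller cannot count on that collateral arriving.

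**Lemma 3.4.** *In the one-dimensional version of Instance 2, every non-clairvoyant DIC mechanism with $\mathsf{Rev}(\omega_0)\ge0$ has $\mathsf{Rev}(\omega_1)\le15$. In the two-dimensional version, every non-clairvoyant $\eta$-DIC mechanism with $\eta\le1/c_f$ has $\min\{\mathsf{Rev}(\omega_1),\mathsf{Rev}(\omega_2)\}\le5$.*

In Instance 3, any share of the first item offered to one group is almost free for all later groups. Some group can therefore be screened with only an $O(1/K)$ share of that item.

**Lemma 3.5.** *In Instance 3, every non-clairvoyant $\eta$-DIC mechanism with $\eta\le1/c_f$ has $\mathsf{Rev}(\omega_i)=O(1)$ for some $i$.*

A finite approximation factor requires $\mathsf{Rev}(\omega_0)\ge0$. Hence Proposition 3.1 and Lemma 3.4 prove Theorem 3.1 for $d=1$, and they give $\rho_\eta=\Omega(\ln L)$ for $d\ge2$.

When $r\ge2$, Proposition 3.1 and Lemma 3.5 give $\rho_\eta=\Omega(r^2)=\Omega(\min\{d^{2/3},L^{1/6}\})$. When $r=1$, this minimum is bounded by a constant. Theorem 3.2 follows.

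## 4 A Matching Non-clairvoyant Mechanism

### 4.1 The Mechanism

A bank account mechanism is truthful because the buyer's expected stage utility does not depend on her balance. We need this property for all $\sigma$ at once. To obtain it, we construct two contracts that give every type the same expected utility. One collects a fee and needs a balance to cover it. The other needs no balance.

For the current item, dropping the index $t$, define

$$k(v)=\begin{cases}\mu e^{v/\mu-2}&v\le2\mu,\\ v-\mu&v\ge2\mu,\end{cases}\qquad \mathsf{fee}=\mathbb E(z-2\mu)^+,\qquad\psi(w)=\mathbb E\,k(w+z)-\mathsf{fee}.$$

Both $k$ and $\psi$ are convex and differentiable, with derivatives in $[0,1]$. The function $k$ is chosen so that

$$k(v)-\mu k'(v)=(v-2\mu)^+.\tag{4}$$

The *spot contract* allocates $k'(b)$ and charges $bk'(b)-k(b)+\mathsf{fee}$. The *forward contract* ignores the bid. With $\hat w=w(\hat\sigma)$, it allocates $\psi'(\hat w)$ and charges $(\hat w+\mu)\psi'(\hat w)-\psi(\hat w)$.

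**Mechanism 1.** *The admissible bids are the possible values of $\hat\sigma$. Start with $\mathrm{bal}_1=0$, and set*

$$s_t=\min\{\mathrm{bal}_t,\mu_t\},\qquad\mathrm{bal}_{t+1}=\mathrm{bal}_t-s_t+b_t.$$

*The allocation and payment at stage $t$ are the averages of those of the following three parts.*

**Free Allocation.** *Allocate the item and charge nothing.*

**Monopoly Price.** *Post a price that attains $m_t$.*

**Contract Mixture.** *If $\mathsf{fee}_t\ge e^{-2}\mu_t$, use the spot contract with weight $s_t/\mu_t$ and the forward contract with the remaining weight. Otherwise allocate nothing and charge nothing.*

**Theorem 4.1.** *Mechanism 1 is non-clairvoyant, DIC and ex-post IR, and its payments are nonnegative. For every $T$, $\Theta$ and $G$, it is an $O(\Phi)$-approximation.*

### 4.2 Analysis

The proofs for this subsection are in Appendix C.

#### 4.2.1 Revenue of the Mechanism

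**Lemma 4.1.** *In either contract, the expected utility of type $\sigma$ is at most $\psi(w(\sigma))$, with equality under truthful reporting. Under truthful reporting, her realized utility is at least $-\mu$ in the spot contract and at least $0$ in the forward contract. The spot payment is at least $\mathsf{fee}-e^{-2}\mu$, and the forward payment is nonnegative.*

The amount of balance that the noise alone can fund is $\mathsf{Spend}=\mathbb E\,C_T$, where

$$C_0=0,\qquad C_t=\min\Big\{C_{t-1}+\mu_t,\ \sum_{t'<t}z_{t'}\Big\}.$$

**Lemma 4.2.** *Mechanism 1 is DIC and ex-post IR, has nonnegative payments, and earns at least $S/6+\mathsf{Spend}/36$.*

#### 4.2.2 Revenue of the Benchmark

A clairvoyant seller has two advantages. He can screen $\sigma$ by bundling, and he can use the buyer's information rent on $\sigma$ as collateral. The next lemma isolates the second advantage.

**Lemma 4.3.** *For every DIC mechanism and every $\sigma$,*

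$$\mathbb E\Big[\sum_tx_tz_t\,\Big|\,\sigma\Big]\le S+\mathsf{Spend}+\min\{U(\sigma),LS\}.$$

Both advantages are limited by the tail of $W(\sigma)=\sum_tw_t(\sigma)$, which we can bound independently of $T$.

**Lemma 4.4.** *With $\kappa=4\cdot9^{d+1}$, we have $\Pr[W\ge s]\le\kappa S/s$ for all $s>0$.*

We combine these lemmas with a packing bound that holds in every $d$-dimensional norm (Lemmas A.2 and A.3).

**Lemma 4.5.** $\mathsf{OPT}\le\mathsf{Spend}+O(\Phi)\,S$.

Lemmas 4.2 and 4.5 prove Theorem 4.1.

### 4.3 The Final Bound

Theorems 3.1 and 4.1 together determine the price of non-clairvoyance.

**Theorem 4.2.** *For a single undiscounted buyer under Assumption 1, and for DIC and ex-post IR mechanisms,*

$$\rho(1,c_f)=\Theta(\log\log c_f),\qquad\rho(d,c_f)=\Theta\big((\log c_f)^{(d-1)/(d+1)}\big)\quad(d\ge2).$$

# Appendix

## A Helper Lemmas

**Lemma A.1** [Myerson, 1981, Riley and Zeckhauser, 1983]**.** *Suppose each type in an event $\Sigma$ has a scalar value $v\ge0$, an allocation $x\in[0,1]$ and a payment $\pi\le vx$. If no type in $\Sigma$ prefers the pair $(x,\pi)$ of another, then $\mathbb E[\pi;\Sigma]\le\sup_r r\Pr[\Sigma,\ v\ge r]$.*

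We also use two classical facts about volumes of polar bodies in $\mathbb R^n$, where $c_1,c_2>0$ are absolute constants (see Facts 2 and 3 in [Naszódi et al., 2020]).

- A convex body $Q$ with $0$ in its interior satisfies $|Q||Q^\circ|\ge(c_1/n)^n$ [Bourgain and Milman, 1987].
- An origin-symmetric convex body satisfies $|Q||Q^\circ|\le(c_2/n)^n$ (the Blaschke–Santaló inequality).

**Lemma A.2.** *Let $\|\cdot\|$ be a seminorm on $\mathbb R^d$ and let $0<g\le1$. Suppose $q_1,\dots,q_N$ satisfy $\langle q_j-q_i,y\rangle\le\|y\|$ for all $i,j,y$. Suppose also that there are $\theta_j$ with $\|\theta_j\|=1$ and $\langle q_j-q_i,\theta_j\rangle\ge g$ for all $i<j$. Then $N\le(C_*/g)^{(d+1)/2}$ for an absolute constant $C_*\geq 3$.*

*Proof.* Translate so that $q_1=0$, and factor out the kernel of the seminorm. We obtain a norm on $\mathbb R^n$, with $n\le d$, whose dual unit ball $\mathcal B$ contains every $q_j$. If $n=1$, the points are $g$-separated and $N\le3/g$. Assume $n\ge2$.

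Let $P_j=\mathrm{conv}(q_1,\dots,q_j)+\mathcal B$, so that $\mathcal B\subseteq P_j\subseteq2\mathcal B$. Fix $j\ge2$ and put $\delta=g/2$. In direction $\theta_j$, the support function of $P_{j-1}$ lies in $[1,2]$, and that of $P_j$ is larger by at least $g$. So there are $\chi\in P_{j-1}^\circ$ and $p\in P_j$ with $\langle\chi,p\rangle=1+\delta$.

The product of a primal and a dual volume is invariant under linear changes of coordinates. We may thus assume $\chi=e_n$ and $p=(1+\delta)e_n$. Let

$$Q=\{y\in\mathbb R^{n-1}:(y,1)\in\mathrm{conv}(P_{j-1},p)\}.$$

This convex body has $0$ in its interior. The interior of the pyramid with base $Q\times\{1\}$ and apex $p$ lies in $P_j\setminus P_{j-1}$. Its volume is $\delta|Q|/n$.

For $\nu\in Q^\circ$, put $\chi_\nu=(\delta\nu,1)/(1+\delta)$, so that $\langle\chi_\nu,p\rangle=1$. Any $(y,s)\in P_{j-1}$ has $s\le1$, and the segment joining it to $p$ shows that $\delta y/(1+\delta-s)\in Q$. Hence $\delta\langle\nu,y\rangle+s\le1+\delta$, which means $\chi_\nu\in P_{j-1}^\circ$.

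The interior of the pyramid with base $\{\chi_\nu\}$ and apex $e_n$ therefore lies in $P_{j-1}^\circ\setminus P_j^\circ$. Its volume is $(\delta/(1+\delta))^n|Q^\circ|/n$. Consequently

$$|P_j\setminus P_{j-1}|\cdot|P_{j-1}^\circ\setminus P_j^\circ|\ge\frac{\delta^{n+1}}{2^nn^2}\Big(\frac{c_1}{n}\Big)^{n-1}=:V.$$

Sum the square roots over $j$ and apply Cauchy–Schwarz. This gives $(N-1)^2V\le|2\mathcal B||\mathcal B^\circ|\le(2c_2/n)^n$, and the claim follows. ∎

**Lemma A.3.** *Let $\|\cdot\|$ be a seminorm on $\mathbb R^d$, and let $A,B>0$. Give each type in an event $\Sigma$ vectors $y,q\in\mathbb R^d$ and a number $\pi$. Suppose that:*

1. *$\pi-\pi'\le\langle q-q',y\rangle$ for any two types $(y,q,\pi)$ and $(y',q',\pi')$ in $\Sigma$;*
2. *for any two such types, $\pi\le\|y\|$, and $\langle q-q',\theta\rangle\le\|\theta\|$ for all $\theta$;*
3. *$\Pr[\Sigma,\ \|y\|\ge s]\le A/s$ for all $s>0$, and $\mathbb E[\|y\|;\Sigma]\le B$.*

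*Then $\mathbb E[\pi^+;\Sigma]=O(\Gamma_d(A,B))$, where*

$$\Gamma_1=A\big(1+\ln^+(B/A)\big),\qquad \Gamma_d=A^{2/(d+1)}B^{(d-1)/(d+1)}\quad(d\ge2).$$

*Proof.* Consider only types with $\pi>0$. For $g\in\{1/2,1/4,\dots\}$, let class $g$ contain those with $\pi/\|y\|\in(g,2g]$. Split each class into buckets $\pi\in[2^j,2^{j+1})$, $j\in\mathbb Z$.

Pick representatives from nonempty buckets whose indices have the same parity. For $i<j$ we have $\pi_i\le\pi_j/2$, so

$$\langle q_j-q_i,y_j\rangle\ge\pi_j/2\ge(g/2)\|y_j\|.$$

By Lemma A.2, class $g$ has at most $2(2C_*/g)^{(d+1)/2}$ nonempty buckets. In bucket $j$ we have $\|y\|\ge2^j/(2g)$, so that bucket contributes at most $2^{j+1}\cdot2gA/2^j=4gA$. Class $g$ therefore contributes at most $8Ag(2C_*/g)^{(d+1)/2}$.

For any $g_0>0$, the classes with $g<g_0$ contribute at most $2g_0B$ in total.

For $d\ge2$, take $g_0=2C_*(A/B)^{2/(d+1)}$. The bounds for the remaining classes form a geometric series with ratio at most $2^{-1/2}$, and their sum is at most $28g_0B$.

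For $d=1$, take $g_0=A/B$. At most $\log_2^+(B/A)$ classes remain, and each contributes at most $16C_*A$. ∎

## B Omitted Proofs in Section 3

### B.1 Proof of Lemma 3.1

Let entries $i<j$ come from $(\xi',\ell')$ and $(\xi,\ell)$, respectively. Then

$$\langle\theta_j,q_j-q_i\rangle=(\ell-\ell')g+\tfrac\beta2\|\xi-\xi'\|_2^2\ge g,$$

because $\ell\ge\ell'$ and the pairs are distinct. Also $\langle\theta_j,q_j\rangle\ge1/2\ge g$. The buyer thus values $q_j$ at least $g\lambda_j$ more than any cheaper option, so she weakly prefers entry $j$ to all of them. ∎

### B.2 Proof of Proposition 3.1

A clairvoyant seller can implement any finite menu of allocation vectors that includes the empty allocation at price zero. He admits only the possible values of $\hat\sigma$ as bids, and ignores them. He selects the entry that maximizes $\sum_tx_tw_t(\hat\sigma)$ minus its price, breaking ties toward higher prices. He charges that price and rebates $\sum_t(1-x_t)\mu_t$.

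The buyer's expected utility is $\sum_tx_tw_t(\sigma)$ minus the price, plus the constant $\sum_t\mu_t$. So the mechanism is DIC. It satisfies (IR) because $b_t\ge w_t(\hat\sigma)$. The rebate costs at most $\sum_t\mu_t$.

*Instance 1.* Use the menu of Lemma 3.1 with $\lambda_j=u2^j$, and multiply quantities and prices by $T/(2D)$. This is feasible on a balanced sequence. The expected price is at least $NguT/(2D)$, and the rebate is at most $T/c_f\le uT/D$.

*Instance 3.* In $\omega_i$, use the menu with $\lambda_j=\lambda_{ij}$, where the last coordinate of $q_j$ refers to the first item. The expected price is at least $Ng=r^2/2$, and the rebate is at most $1$.

*Instance 2.* Let $\hat s=w_2(\hat\sigma)\le n$, and again admit only the possible values of $\hat\sigma$. Set $x_1=\hat s/\mu_1$, where $\mu_1=n+1/2$. Set $x_2=1$ and charge $\hat s$. The buyer's expected utility is $w_2(\sigma)+1/2$ whatever she reports, and (IR) holds because $b_2\ge\hat s$. The revenue is $\mathbb Ew_2(\sigma)\ge\mathbb Es/2=(1+\ln n)/4$. ∎

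### B.3 Proof of Lemma 3.2

Let $\omega^t$ be $\omega$ with every context after stage $t$ replaced by $0$, and let $U^t$ be the buyer's utility function there. The mechanism is non-clairvoyant and the buyer is truthful, so $\bar x_1,\dots,\bar x_t$ are the same in $\omega^t$ and $\omega$.

By (2), $U^t$ is convex and Lipschitz on $\Theta$, with subgradient $q^t=\sum_{t'\le t}\bar x_{t'}\zeta_{t'}$. Its increment along any segment is the integral of $q^t$ along that segment. Hence

$$(U^t-U^{t-1})(\sigma')-(U^t-U^{t-1})(\sigma)=\langle\zeta_t,\sigma'-\sigma\rangle\int_0^1\bar x_t\big(\sigma+s(\sigma'-\sigma)\big)\,ds .$$

So $U^t-U^{t-1}$ depends only on $\langle\zeta_t,\sigma\rangle$. Since $U^0$ is constant, we obtain

$$U(\sigma)=U(0)+\sum_ih_i(\sigma_i),\qquad h_i(0)=0.$$

Write $q=q^T$, so that $q_i\in[0,T_i]$. Varying only coordinate $i$ in (2) gives

$$h_i(s)\ge h_i(\sigma_i)+q_i(\sigma)(s-\sigma_i)\quad\text{for all } s\in[0,1/D].$$

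Taking $\sigma=0$ shows that $h_i\ge0$. Lemma A.1, scaled by $T_i$, now gives $\mathbb E[q_i\sigma_i-h_i(\sigma_i)]\le T_i\mathsf{Mye}(\sigma_i)$. Together with (3) and $U(0)\ge0$, this proves the first claim.

For the prior of Instance 1, the random scale $2^j$ has monopoly revenue at most $2$. Thus $\mathsf{Mye}(\sigma_D)\le2u$, and $\mathsf{Mye}(\sigma_i)\le2u/n$ for $i\le n$. On balanced sequences, $\mathsf{Rev}\le4uT/D+T/c_f\le5uT/D$. ∎

### B.4 Proof of Lemma 3.3

Through stage 1, the buyer sends exactly the messages that $\sigma'$ sends in $\omega'$ at value $v_1'$. The seller cannot yet distinguish $\omega$ from $\omega'$, so she receives $x_1'$. Her bid satisfies $b_1\le v_1'+\eta a_1$.

At stage 2 she bids $b_2=w_2(\hat\sigma)+z_2$, which is admissible. Since $\|\hat\sigma-\sigma'\|_2\le\eta$, we have $b_2\le w_2(\sigma')+\eta a_2+z_2\le v_2+\eta a_2$.

By (IR), her utility is at least

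$$x_1'(v_1-b_1)+x_2(v_2-b_2)\ge x_1'(v_1-v_1')-\eta(a_1+a_2),$$

and $\eta(a_1+a_2)\le1$. ∎

### B.5 Proof of Lemma 3.4

For a sequence $\omega'$ and a type $\sigma$, let $X_i$ be the expected first allocation given $Y=n^i$, for $1\le i\le n$. Let $X_0$ be the same quantity given $Y=0$. Put

$$J_{\omega'}(\sigma)=\sum_{i=1}^nX_i=\mathbb E[x_1Y\mid\sigma].$$

Apply Lemma 3.3 with $\sigma'=\sigma$. Whenever $Y>0$, let the buyer replace $Y$ by the next lower point of its support, keeping $\tau$. When $Y=0$, let $v_1'=v_1$. For any two sequences $\omega,\omega'$ of the instance, this gives

$$U_\omega(\sigma)\ge\Big(1-\frac1n\Big)\sum_{i=0}^{n-1}X_i-1\ge J_{\omega'}(\sigma)-3.\tag{5}$$

By (2), $U_\omega(\sigma)$ depends only on $w_2(\sigma)$, and it is at least $U_\omega(0)$. Lemma A.1 gives

$$\mathbb E[\bar x_2w_2-U_\omega(\sigma)+U_\omega(0)]\le\mathsf{Mye}(w_2)\le1/2.$$

The two triangular noise terms add at most $1$ to the welfare. So by (3),

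$$\mathsf{Rev}(\omega)\le\mathbb EJ_\omega-U_\omega(0)+2.\tag{6}$$

*One dimension.* Under DIC, the function $J$ is the same in $\omega_0$ and $\omega_1$. Let $J^*=\sup J$ and $\Delta=J^*-J(0)$.

In $\omega_0$ the utility is constant in $\sigma$, so (5) gives $U_{\omega_0}(0)\ge J^*-3$. Since $\Pr[\sigma=0]=1/2$, we have $\mathbb EJ\le J^*-\Delta/2$. Thus $0\le\mathsf{Rev}(\omega_0)\le5-\Delta/2$, and $\Delta\le10$.

In $\omega_1$, (5) gives $U_{\omega_1}(0)\ge J(0)-3$. Hence $\mathsf{Rev}(\omega_1)\le\Delta+5\le15$.

*Two dimensions.* Choose $j\in\{1,2\}$ to maximize $U_{\omega_j}(0)$. Every $\sigma$ in the support has a zero coordinate, say $i$. By (5),

$$J_{\omega_j}(\sigma)\le U_{\omega_i}(\sigma)+3=U_{\omega_i}(0)+3\le U_{\omega_j}(0)+3.$$

Now (6) gives $\mathsf{Rev}(\omega_j)\le5$. ∎

### B.6 Proof of Lemma 3.5

Let $h_i$ be the largest expected first allocation that a type of any group $i'\le i$ receives in its own sequence $\omega_{i'}$, and let $h_0=0$. These numbers are nondecreasing and lie in $[0,1]$. Choose $i$ with $h_i-h_{i-1}\le1/K=\beta$, and work in $\omega_i$.

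Write $\lambda=w_1(\sigma)$, and note that $\Pr[\lambda\ge s]\le2/s$. Put $\pi=\bar x_1w_1+\bar x_2w_2-U$. By (3), $\mathsf{Rev}\le\mathbb E\pi+1$.

Types outside group $i$ have $w_2=0$. By (2) and Lemma A.1, they contribute at most $2$ to $\mathbb E\pi$.

Consider a type in group $i$. If $i>1$, she can imitate the type that attains $h_{i-1}$. That type has $w_2=0$ in $\omega_i$, and its scale $\lambda'$ satisfies $\lambda'+1\le2^{-N}\lambda\le\beta\lambda$. Lemma 3.3 with $v_1'=\lambda'+z_1$ gives

$$U\ge h_{i-1}(\lambda-\lambda')-1\ge(h_{i-1}-\beta)\lambda .$$

The final bound also holds for $i=1$, since $U\ge0$. As $w_2\le\beta\lambda$ and $\bar x_1\le h_i$, we get

$$\pi\le(\bar x_1-h_{i-1}+2\beta)\lambda\le3\beta\lambda .$$

Let $\Sigma$ consist of the types in group $i$ with $\pi>0$. On $\Sigma$, we have $\bar x_1\in(h_{i-1}-2\beta,\ h_{i-1}+\beta]$.

Apply Lemma A.3 in dimension two, with $y=(w_1,w_2)$, $q=(\bar x_1,\bar x_2)$ and $\|y\|=3\beta|y_1|+|y_2|$. Condition 1 is (2), and we have just verified condition 2. Since $\|y\|\le4\beta\lambda$, condition 3 holds with $A=8\beta$ and $B=4\beta N$. Group $i$ therefore contributes $O(\beta N^{1/3})=O(1)$. ∎

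## C Omitted Proofs in Section 4

### C.1 Proof of Lemma 4.1

Let $w=w(\sigma)$. In the spot contract, bidding $b$ yields

$$k(b)+k'(b)(v-b)-\mathsf{fee}\le k(v)-\mathsf{fee},$$

with equality at $b=v$. The right side has mean $\psi(w)$, and it is at least $-\mathsf{fee}\ge-\mu$. By convexity, the payment is at least $\mathsf{fee}-k(0)=\mathsf{fee}-e^{-2}\mu$.

In the forward contract, the expected utility is $\psi(\hat w)+\psi'(\hat w)(w-\hat w)\le\psi(w)$, with equality at $\hat w=w$. By (4), the realized truthful utility is

$$\psi(w)+\psi'(w)(z-\mu)\ge\psi(w)-\mu\psi'(w)=\mathbb E(w+z-2\mu)^+-\mathsf{fee}\ge0 .$$

The last inequality is an equality at $w=0$. By convexity, the payment is therefore at least $\mu\psi'(0)-\psi(0)=0$. ∎

### C.2 Proof of Lemma 4.2

*Incentives.* The weights at stage $t$ are fixed before $z_t$ is drawn. By Lemma 4.1, under any strategy and after any history, the buyer's expected stage utility is at most a quantity that depends only on $\sigma$ and item $t$. Truthful reporting attains this quantity at every balance, so it is optimal at the opening. After a truthful opening, her bid cannot change her optimal continuation utility, and $b_t=v_t$ maximizes her current utility. The mechanism is therefore DIC.

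*Participation.* Every admissible report sequence is truthful for some type and some possible values. By Lemma 4.1, three times the realized truthful utility is at least $\sum_t(b_t-s_t)=\mathrm{bal}_{T+1}\ge0$. The same lemma shows that payments are nonnegative.

*Revenue.* Since $z_t\le v_t$, we have $\Pr[z_t\ge r]\le m_t/r$. Hence

$$\mu_t-\mathsf{fee}_t=\int_0^{2\mu_t}\Pr[z_t\ge r]\,dr\le\mu_t/4+m_t\ln8 .$$

Using $s_t\le\mu_t$, the contract mixture collects at least

$$s_t\big(\mathsf{fee}_t/\mu_t-e^{-2}\big)^+\ge(s_t/2-3m_t)^+\ge s_t/12-m_t/2 .$$

The partial sums of $s_t$ obey the recursion for $C_t$ with $v_{t'}$ in place of $z_{t'}$. That recursion is monotone, so $\sum_ts_t\ge C_T$. The revenue is at least $\frac13(S+\mathsf{Spend}/12-S/2)$. ∎

### C.3 Proof of Lemma 4.3

Fix $\sigma$. Let $V_t\ge0$ be the buyer's expected total utility given $z_1,\dots,z_t$, so that $V_0=U(\sigma)$. Fix the earlier noise and regard $V_t$ and $x_t$ as functions of $z_t$. By DIC,

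$$V_t(z)\ge V_t(z')+x_t(z')(z-z').$$

In particular, $0\le V_t(z)-V_t(0)\le z$. Put $I_t=V_{t-1}-V_t(0)$. Lemma A.1, applied with payment $zx_t(z)-V_t(z)+V_t(0)$, gives

$$\mathbb E[x_tz_t\mid z_1,\dots,z_{t-1}]\le\mathsf{Mye}(z_t)+I_t\le m_t+I_t .$$

We also have $I_t\le\mu_t$, $I_t\le V_{t-1}$ and $V_t\le V_{t-1}-I_t+z_t$. The last two inequalities imply

$$\sum_{t'\le t}I_{t'}\le U(\sigma)+\sum_{t'<t}z_{t'}.$$

Combining this with $I_t\le\mu_t$, induction on $t$ gives $\sum_{t'\le t}I_{t'}\le U(\sigma)+C_t$.

Thus $\mathbb E[\sum_tx_tz_t\mid\sigma]\le S+\mathsf{Spend}+U(\sigma)$. The same expectation is at most $\sum_t\mu_t\le LS$ by (1). ∎

### C.4 Proof of Lemma 4.4

The probability vectors $(w_t(\sigma)/W(\sigma))_{t\le T}$, for $W(\sigma)\ge s$, lie in the unit ball of a subspace of $\ell_1^T$ of dimension at most $d+1$. By comparing volumes, a maximal $\frac14$-separated subset of them has at most $9^{d+1}$ points. So for some probability vector $\nu$, the event

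$$E=\Big\{W\ge s,\ \sum_t|w_t/W-\nu_t|\le\tfrac14\Big\}$$

has probability at least $9^{-(d+1)}\Pr[W\ge s]$.

On $E$, the stages with $w_t/W<\nu_t/2$ have total $\nu$-mass at most $1/2$. Posting price $s\nu_t/2$ at each stage $t$ therefore collects at least $s/4$ on $E$. Hence $S\ge(s/4)\Pr[E]$. ∎

### C.5 Proof of Lemma 4.5

Fix a clairvoyant DIC mechanism, and let $\sigma_0$ minimize $W$ on $\Theta$. Define the seminorm $\|y\|=\sum_ta_t|\langle y,\zeta_t\rangle|$. For each type put

$$y=\sigma-\sigma_0,\qquad q=\sum_t\bar x_t(\sigma)a_t\zeta_t,\qquad\tilde U=U(\sigma)-U(\sigma_0),\qquad\pi=\langle q,y\rangle-\tilde U .$$

By (2), $\tilde U\le U(\sigma)$ and $\tilde U\le\langle q,y\rangle\le\|y\|$. The map $s\mapsto\min\{s,LS\}-s$ is nonincreasing, so

$$\min\{U(\sigma),LS\}-U(\sigma)\le\min\{\|y\|,LS\}-\tilde U .$$

Also, $\sum_t\bar x_t(\sigma)w_t(\sigma)\le W(\sigma_0)+\langle q,y\rangle$. Substituting these bounds and Lemma 4.3 into (3) gives

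$$\mathsf{Rev}\le S+\mathsf{Spend}+W(\sigma_0)+\mathbb E\min\{\|y\|,LS\}+\mathbb E\pi .\tag{7}$$

We have $\|y\|\le W(\sigma)+W(\sigma_0)\le2W(\sigma)$. By Lemma 4.4 and (1), condition 3 of Lemma A.3 holds on $\Theta$ with $A=2\kappa S$ and $B=2LS$. Since $\kappa^{2/(d+1)}\le324$, we have $\Gamma_d(A,B)=O(\Phi)S$. It remains to bound the last three terms of (7).

*The term $W(\sigma_0)$.* We have $W\ge W(\sigma_0)$ with probability one. So Lemma 4.4 and (1) give

$$W(\sigma_0)\le\min\{\kappa,L\}\,S\le\kappa^{2/(d+1)}L^{(d-1)/(d+1)}S=O(\Phi)S.$$

*The collateral term.* We have $\mathbb E\min\{\|y\|,LS\}\le\int_0^B\min\{1,A/s\}\,ds$. For $d=1$, this is at most $\Gamma_1(A,B)$. For $d\ge2$, the integrand is at most $(A/s)^{2/(d+1)}$, so the integral is at most $3\Gamma_d(A,B)$.

*The screening term.* Condition 1 of Lemma A.3 is (2). Allocations lie in $[0,1]$, so $\langle q-q',\theta\rangle\le\|\theta\|$ for all $\theta$. Since $\pi(\sigma_0)=0$, condition 1 then gives $\pi\le\|y\|$, and condition 2 holds. Hence $\mathbb E\pi\le O(\Gamma_d(A,B))$.

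All three terms are $O(\Phi)S$, which proves the lemma. ∎
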